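# Observer independence of entropy in quantum lattice systems with random collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational entropy depends on a measurement and a prior, and it has been unclear in what sense one choice is the thermodynamic one. We answer this question for $N$ sites evolving under an arbitrary Hamiltonian, interrupted by Haar-random two-site collisions that obey prescribed conservation laws. Each site has fixed dimension and contains one qubit that the conservation laws ignore. A single realization is followed, so pure states stay pure. An observer who knows the state may choose any coarse measurement and valid prior from a catalogue of $e^{rN}$ pairs fixed in advance, where $\log r\lesssim N$. We prove that, with high probability, over a period of at least $Cr\log^6 r$ collisions per site, every initial state has the following property: at most times, no entry gives an entropy extensively below the Boltzmann entropy of the locally conserved quantities. That value is attained when these quantities take subexponentially many values, and the time threshold is optimal up to logarithms of the number of collisions. For initial states independent of the collisions we also prove an H-theorem. In a model of heat conduction, the minimal entropy converges to the thermodynamic entropy of the solution of the heat equation.

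## I. Introduction

The entropy in a thermodynamic table does not depend on who measured it. The entropies of statistical mechanics do depend on a choice of macroscopic variables. Jaynes stressed that an experimenter who finds a new variable can assign a lower entropy and extract more work [1]. A microscopic account of the second law should explain why this process of discovery comes to an end.

Schindler, Strasberg, Galke, Winter and Jabbour [2] give the question a precise setting. Their observational entropy (OE), $S_M^\tau(\rho)$, makes both the measurement $M$ and the prior $\tau$ explicit. In their simulations, interacting systems reach high entropy for every measurement tried. They leave open how this independence of the observer should be stated and proved.

Existing entropy increase theorems usually fix the measurement first [2–4], and recent treatments of closed many-body systems likewise begin from given macroscopic observables [5,6]. Statements about all simple measurements at once are known for random circuits that form unitary designs [7–10]. Those results concern global equilibrium, where the entropy is already maximal. Thermodynamics is mostly concerned with the long period before that, during which conserved quantities are still being transported.

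Here we treat that period. We show that the minimum of OE over a very large catalogue of coarse measurements and priors is the entropy of *local* equilibrium, up to a small error per site and at most times. The theorem holds for every initial state, at fixed local dimension, and with any Hamiltonian. Its timescale is independent of system size. For initial states chosen independently of the dynamics, the same minimum obeys an H-theorem, and no kinetic equation is needed to prove it.

The main assumption is that the Hamiltonian evolution is interrupted by random local collisions. These may be arbitrarily rare, since time is counted in collisions. We also assume that each site contains a qubit which the conservation laws ignore. Adding conservative noise to a Hamiltonian is a standard device in classical hydrodynamics [11], where entropy production yields local equilibrium of the *averaged* state [12,13]. Our statements concern the individual state, and they have no classical counterpart.

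Sec. II gives the idea. Sec. III describes the dynamics and Sec. IV defines the minimal entropy. The main theorems appear in Sec. V, and the estimates behind them in Sec. VI. Sec. VII treats heat conduction and Sec. VIII concludes. App. A collects standard facts, and all proofs are in App. B.

*Notation and conventions.* Logarithms are natural. We write $H$ and $S$ for the Shannon and von Neumann entropies, $D$ for relative entropy, and $S(\rho;\tau)=-\operatorname{Tr}\rho\log\tau$. For a POVM $M=(M_i)$, put $p_i=\operatorname{Tr}\rho M_i$ and $q_i=\operatorname{Tr}\tau M_i$. Then [2]

$$S_M^\tau(\rho)=S(\tau)-D_M(\rho\|\tau),\qquad D_M(\rho\|\tau)=D(p\|q).\tag{1}$$

The prior $\tau$ is *valid* for $\rho$ if $S(\rho;\tau)\le S(\tau)$. The uniform prior is always valid and gives the traditional OE, $S_M(\rho)$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $[y]_+=\max(y,0)$.

## II. Informational motivation

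Suppose an observer knows the microstate and may use $rN$ nats to select a measurement. In a classical system with $d^N$ microstates, $r=\log d$ is enough to select the question "is the system in this microstate?". The resulting entropy is zero, whatever the dynamics.

A quantum state can take far longer to describe. To exploit this, let $\rho$ be a random state and consider $k$ copies of it,

$$\sigma=\mathbb E\,\rho^{\otimes k}.\tag{2}$$

One selected measurement serves for all the copies. If it always reveals an entropy below $S_0$, we therefore expect

$$S(\sigma)\lesssim kS_0+rN.\tag{3}$$

For $k\gg r$, the cost of the selection is negligible per copy. A lower bound on $S(\sigma)/k$ then constrains every observer at once.

The entropy $S(\sigma)$ is unchanged by Hamiltonian evolution and cannot exceed $kN\log d$. Most collisions therefore produce very little of it. The main work is to show that this forces $S(\sigma)/k$ up to the entropy of local equilibrium, even when $k$ is almost as large as the elapsed time.

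## III. Collisions and macrostates

### 1. Dynamics

Consider sites $1,\dots,N$, each with Hilbert space $\mathbb C^{\mathcal A}\otimes\mathbb C^2$ of dimension $d=2|\mathcal A|$. We call $a\in\mathcal A$ the *label* of the site and the qubit its *spin*. A *configuration* is a basis vector specifying all labels and spins.

A *collision rule* is any partition of $\mathcal A\times\mathcal A$ into classes. For example, two pairs may be in the same class when they have equal total energy and particle number. Let $G$ be the group of two-site unitaries that preserve each subspace $\operatorname{span}(\text{class})\otimes\mathbb C^2\otimes\mathbb C^2$. Its copy on the bond $e=(j,j+1)$ is denoted $G_e$.

At each step $s$, independently, choose a uniformly random bond $e_s$ and a Haar-random $g_s\in G_{e_s}$. The state evolves by

$$\rho_s=g_sV_s\,\rho_{s-1}\,V_s^\dagger g_s^\dagger.\tag{4}$$

The $V_s$ are arbitrary unitaries on the whole system, fixed before the collisions are drawn. They describe the Hamiltonian evolution between collisions and need not be local.

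We write $\overline{X_s}=T^{-1}\sum_{s=1}^TX_s$ for the average over $T$ steps, and $t=T/N$ for the number of collisions per site.

Boxes in higher dimensions are included. One numbers their sites along a path, conditions on the collisions at all other bonds, and absorbs those collisions into the $V_s$.

### 2. Boltzmann entropy

Divide the sites into intervals of length between $\ell$ and $2\ell$, called *cells*, where $\ell\ge2$. Two configurations of a cell belong to the same *sector* if collisions inside the cell can turn one into the other.

Let $M_B$ measure the sector of every cell. Let $W$ be the operator whose value is the product of the dimensions of these sectors. The Boltzmann entropy is

$$S_B(\rho)=\operatorname{Tr}\rho\log W.\tag{5}$$

If $M_B$ has $e^{\kappa N}$ outcomes, then

$$S_B(\rho)\le S_{M_B}(\rho)\le S_B(\rho)+\kappa N.\tag{6}$$

Whenever the rule allows neighboring labels to be exchanged, a cell has at most $(2\ell+1)^{|\mathcal A|}$ sectors. In that case $\kappa\to0$ as $\ell\to\infty$.

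## IV. Definition

Fix a tolerance $\epsilon\in(0,1)$, and call a POVM *coarse* if it has at most $e^{\epsilon N}$ outcomes. A *catalogue of rate $r$* is a set $\Omega$ of at most $e^{rN}$ pairs $(M,\tau)$ with $M$ coarse. Define

$$S_\Omega(\rho)=\min\{S_M^\tau(\rho):(M,\tau)\in\Omega,\ \tau\text{ valid for }\rho\},\tag{7}$$

with value $+\infty$ if no prior is valid. This extends the restricted minima of [2] by varying the prior as well.

The catalogue is fixed before the collisions are drawn, and it may depend on the $V_s$. The entry is chosen afterwards, with full knowledge of the state, and may change at every step. For example, $\Omega$ may contain every coarse pair specified by a program of fewer than $rN$ bits, with no restriction on running time or locality.

A linear version will be convenient. Call a Hermitian operator $A$ an *estimator* if $\operatorname{Tr}\rho A\ge S(\rho)$ for all states $\rho$. For each pair $(M,\tau)$ with $m$ outcomes, there is an estimator such that (Proof 1)

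$$\operatorname{Tr}\rho A\le S_M^\tau(\rho)+\log(2m)\quad\text{whenever $\tau$ is valid for $\rho$.}\tag{8}$$

For a set $\Omega$ of estimators we put $S_\Omega(\rho)=\min_{A\in\Omega}\operatorname{Tr}\rho A$.

## V. Second laws

### 1. Observer independence

Both main theorems assume

$$r\ge2,\qquad N\ge C\log r,\qquad t\ge C\,r\log^6r.\tag{9}$$

Here $C$ is a sufficiently large constant depending only on $d$, $\ell$ and $\epsilon$.

**Theorem 1.** *Assume (9). Fix any collision rule, any unitaries $V_s$, and any catalogue $\Omega$ of rate $r$. With probability at least $1-e^{-rN}$ over the collisions, every initial state $\rho_0$ satisfies*

$$\overline{\big[S_B(\rho_s)-S_\Omega(\rho_s)\big]_+}\le3\epsilon N.\tag{10}$$

See Proof 6. The initial state may be pure, and may be chosen with knowledge of all future collisions. The time average is necessary, since such a state can be arranged to equal any given state at one given step.

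Suppose that $\kappa\le\epsilon$ and that $\Omega$ contains $M_B$ with the uniform prior. Then (6) and (10) give

$$\overline{\big|S_\Omega(\rho_s)-S_B(\rho_s)\big|}\le4\epsilon N.\tag{11}$$

All such observers therefore agree on the entropy at most times. The weakest can measure only the local conserved quantities, while the strongest can use about $Nt/\log^6t$ bits to choose an experiment. The relevant macroscopic variables are thus determined by the collision rule.

### 2. Entropy increase

**Theorem 2.** *Under the assumptions of Theorem 1, fix an initial state $\rho_0$ independently of the collisions, and fix any $T'\ge T$. With probability at least $1-e^{-rN}$,*

$$S_\Omega(\rho_{T'})\ge\overline{S_B(\rho_s)}-3\epsilon N.\tag{12}$$

See Proof 7. In the situation of (11), it follows that

$$S_\Omega(\rho_{T'})\ge\overline{S_\Omega(\rho_s)}-4\epsilon N,\qquad S_B(\rho_{T'})\ge\overline{S_B(\rho_s)}-4\epsilon N.\tag{13}$$

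By conditioning on the past, the averaging period may start at any step. A union bound gives (13) for all starting points and all later times up to $e^{rN/3}$ steps, except with probability $e^{-rN/3}$.

This is an H-theorem along a single unitary trajectory. For fixed $r$ the averaging period is a bounded number of collisions per site, so the theorem resolves the whole macroscopic relaxation. The failure exponent $rN$ can also be much larger than the total entropy $N\log d$.

Both theorems hold as well when $\Omega$ is a set of at most $e^{rN}$ estimators.

### 3. Limits of observer independence

Let $\rho_0$ be a fixed pure state and let $T\ge N$. There is a catalogue of two-outcome measurements such that, for every realization (Proof 8),

$$r\le C_d\,t\log T,\qquad S_\Omega(\rho_s)\le\log2+\frac{\log d}{N}\quad\text{for all }s\le T.\tag{14}$$

Its entries undo the collisions. Since $S_B\ge N\log2$ always, the relation between $r$ and $t$ in (9) is optimal up to powers of $\log T$. To beat the thermodynamic entropy, an observer needs nearly as much information as would suffice to reverse the motion.

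Some randomness is also necessary for this notion of observer. Without it, a catalogue of $T$ entries could list the trajectory.

### 4. Connections to thermodynamics

Let $\tau$ be the Gibbs state of the system at the inverse temperature $\beta$ of a bath. Consider protocols whose mean work output $\operatorname{Tr}\rho\mathsf W$ obeys the usual bound $\beta\operatorname{Tr}\rho\mathsf W\le D(\rho\|\tau)$ for all $\rho$ [14]. This bound says exactly that $-\log\tau-\beta\mathsf W$ is an estimator. For any $e^{rN}$ such protocols, Theorem 1 therefore gives, with the same probability,

$$\overline{\Big[\max_{\mathsf W}\beta\operatorname{Tr}\rho_s\mathsf W-\big(S(\rho_s;\tau)-S_B(\rho_s)\big)\Big]_+}\le3\epsilon N.\tag{15}$$

The available work is limited by the free energy computed with the Boltzmann entropy. This holds even when the state is pure and the protocol is selected by someone who knows it.

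## VI. Mathematical properties

The theorems follow from four properties of $k$-copy states. For a unitary $g$, write $g\cdot X=g^{\otimes k}Xg^{\dagger\otimes k}$. Given a state $\sigma$ on $k$ copies, put

$$|g|=\|g\cdot\sqrt\sigma-\sqrt\sigma\|_2.$$

For a compact group $\Gamma$ of unitaries, let $\delta(\Gamma)$ be the Hilbert–Schmidt distance from $\sqrt\sigma$ to the $\Gamma$-invariant operators. Then

$$|gh|\le|g|+|h|,\qquad|g^{-1}|=|g|,\qquad\delta(\Gamma)\le\max_{g\in\Gamma}|g|\le2\delta(\Gamma).\tag{16}$$

The sensitivity of $\sigma$ to collisions is measured by

$$\mathcal E(\sigma)=\sum_e\delta(G_e)^2.$$

### 1. Information budget

(i) Let $\mathcal B$ be an event determined by the first $T'\ge T$ collisions, with probability at least $e^{-\gamma}$. Let $\rho_0$ be any measurable function of these collisions, and put $\sigma_s=\mathbb E[\rho_s^{\otimes k}\,|\,\mathcal B]$. Then (Proof 2)

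$$\overline{\mathcal E(\sigma_s)}\le\frac{4\gamma+6kN\log d}{t}.\tag{17}$$

If $\rho_0$ does not depend on the collisions, then also

$$S(\sigma_{T'})\ge S(\sigma_s)-\gamma\qquad(s\le T').\tag{18}$$

This combines the entropy production method of [12] with the information accounting used for feedback control [15].

### 2. From collisions to arbitrary signs

(ii) Let $b$ be an interval of $n\le N-6$ sites. Let $\mathcal D_b$ be the group of all diagonal unitaries $(-1)^f$, where $f$ is any Boolean function of the configuration of $b$. Let $\delta_b$ be the largest $\delta(G_e)$ among bonds lying within distance three of $b$. Then, with an absolute constant $C_0$ (Proof 3),

$$\max_{g\in\mathcal D_b}|g|\le C_0\,n^{5/2}\delta_b.\tag{19}$$

Most elements of $\mathcal D_b$ require exponentially many gates, yet the loss in (19) is polynomial and independent of $k$. The proof uses the nilpotent-group method of Ershov and Jaikin-Zapirain [16]. Related expansion results of Kassabov [17] were applied to random circuits in [9].

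### 3. Coherence in two bases

Let $F=\bigotimes_cF_c$, where $F_c$ acts on each sector of the cell $c$ as a discrete Fourier transform, with its phase chosen to give determinant one. Let $\mathcal Z$ dephase all $k$ copies in the configuration basis. Let $\mathcal Z'$ dephase them in the image of that basis under $F$. Define

$$\mathcal C(\sigma)=D(\sigma\|\mathcal Z\sigma)+D(\sigma\|\mathcal Z'\sigma).$$

(iii) Let $\sigma$ have the form (2), with $k\ge3$. For every integer $w$ with $\max(6,2\ell)\le w\le N/4$ (Proof 4),

$$\frac{\mathcal C(\sigma)}k\le C_1w^6\,\mathcal E(\sigma)+\frac{8N\log k}{w},\tag{20}$$

where $C_1$ depends only on $d$ and $\ell$.

### 4. Comparison of entropies

(iv) Let $\sigma$ have the form (2), and let $\Omega$ be a finite set of estimators. Then (Proof 5)

$$k\,\mathbb ES_B(\rho)-\mathcal C(\sigma)\le S(\sigma)\le k\,\mathbb ES_\Omega(\rho)+\log|\Omega|,\tag{21}$$

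$$k\,\mathbb E\big[S_B(\rho)-S_\Omega(\rho)\big]_+\le\mathcal C(\sigma)+2\log(2|\Omega|).\tag{22}$$

The left side of (21) is an entropic uncertainty relation. The right side is the precise form of (3).

## VII. Physical examples

Take $\mathcal A=\{0,1\}$, and let collisions conserve the energy $H_0=\sum_ja_j$ and nothing else. These are the gates of Khemani, Vishwanath and Huse [18], with two qubits per site. The thermodynamic entropy per site at energy density $u$ is

$$\eta(u)=\log2-u\log u-(1-u)\log(1-u).$$

### 1. Equilibration for all observers at once

The second laws of [2] are bounds on the time average of $D_M(\rho\|\tau)$ for one measurement. Here the maximum over measurements can be taken inside the average.

**Corollary 3.** *For each $\epsilon$ there is a constant $C$ with the following property. Let the $V_s$ be any unitaries commuting with $H_0$. Fix an integer energy $E$, its canonical prior $\tau$, and at most $e^{rN}$ coarse measurements. Suppose $r\ge2$, $N\ge C\log r$ and $t\ge C(N^2+r\log^6r)$. Then, with probability at least $1-2e^{-N}$, every initial state supported on $H_0=E$ satisfies*

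$$\overline{\max_MD_M(\rho_s\|\tau)}\le4\epsilon N.\tag{23}$$

See Proof 9. For $r\le N^2/\log^6N$, the required time is of the diffusive order $N^2$.

### 2. Entropy during heat conduction

Now take $V_s=\mathbb 1$, and let each bond collide at the times of an independent Poisson process of rate two. Write $\rho(\cdot)$ for the state in continuous time.

Start from a fixed state with definite labels, such that $N^{-1}\sum_ja_j\delta_{j/N}$ converges weakly to $u_0(y)\,dy$. The state may be pure. Let $u(\theta,y)$ solve $\partial_\theta u=\partial_y^2u$ on $[0,1]$, with insulated ends and initial value $u_0$.

**Corollary 4.** *Let $\Omega_N$ be catalogues of rate at most $N^2/\log^7N$, whose measurements have $e^{o(N)}$ outcomes. Suppose $\Omega_N$ contains $M_B$ with the uniform prior, for a cell size $\ell_N\to\infty$ with $\ell_N/N\to0$. Then for every $\theta>0$, in probability,*

$$\frac1NS_{\Omega_N}\big(\rho(\theta N^2)\big)\longrightarrow\int_0^1\eta\big(u(\theta,y)\big)\,dy.\tag{24}$$

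See Proof 10. The textbook entropy of a conducting rod is thus the smallest entropy available to such observers, even with nearly $N^3$ bits of description.

## VIII. Conclusions

For systems with random conservative collisions, minimizing observational entropy over a catalogue of coarse measurements and priors gives the entropy of local equilibrium. The answer stays the same as the catalogue grows, almost up to the size at which it can describe the reversed dynamics. For initial states independent of the collisions, this entropy increases in the sense of (13).

Several other studies have related aims. Algorithmic entropies [19,20] remove the choice of coarse-graining by charging the observer for its description. In (7) the description is free, and it may be much longer than the entropy itself. Munson *et al.* [8] define a complexity-restricted entropy and bound it for random circuits without conservation laws. LaRacuente [21] uses relative entropy decay on $k$ copies to construct designs. Our argument needs no global design, which is why it applies during transport and with arbitrary $V_s$. Lee, Pilatowsky-Cameo and Choi [22] study the growth of circuit complexity under Hamiltonian dynamics, a question complementary to the value of the entropy.

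Three restrictions remain. We have not treated measurements with arbitrarily many outcomes. The proof uses the unconstrained spin at each site. Finally, we prove nothing for a time-independent Hamiltonian without collisions. There the observer would have to be limited in running time as well as in description length.

## Appendix A: Relative entropies review

For positive operators, $D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$ is jointly convex and does not increase under channels. Klein's inequality, applied to $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, gives

$$D(X\|Y)-\operatorname{Tr}X+\operatorname{Tr}Y\ge\|\sqrt X-\sqrt Y\|_2^2.\tag{A1}$$

For a mixture $\sigma=\sum_\alpha p_\alpha\sigma_\alpha$,

$$0\le S(\sigma)-\sum_\alpha p_\alpha S(\sigma_\alpha)\le H(p).\tag{A2}$$

Let $\mathcal P$ be the pinching by $n$ orthogonal projectors, and put

$$c(\sigma)=D(\sigma\|\mathcal P\sigma)=S(\mathcal P\sigma)-S(\sigma).$$

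The function $c$ is convex and takes values in $[0,\log n]$. By (A2),

$$\sum_\alpha p_\alpha c(\sigma_\alpha)\le c(\sigma)+H(p).\tag{A3}$$

Finally, by the Gibbs variational principle, $A$ is an estimator if and only if $\operatorname{Tr}e^{-A}\le1$.

## Appendix B: Proofs

**Proof 1 [of Eq. (8)].** Let $P$ project onto the support of $\tau$. On that support define

$$A_0=-\log\tau+\sum_{i:\,q_i>0}\log(mq_i)\,PM_iP.$$

For any $\rho$ supported there,

$$\operatorname{Tr}\rho A_0=S(\rho;\tau)-D_M(\rho\|\tau)+\log m-H(p).$$

Since $D_M\le D$ and $H(p)\le\log m$, this is at least $S(\rho)$. Hence $\operatorname{Tr}e^{-A_0}\le1$. If $\tau$ is valid for $\rho$, then $\rho$ is supported in $P$, and the same expression is at most $S_M^\tau(\rho)+\log m$.

Extend $A_0$ by the value $N\log d$ on the orthogonal complement, and add $\log2$. The resulting operator $A$ satisfies $\operatorname{Tr}e^{-A}\le1$ and (8). ∎

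**Proof 2 [of property (i)].** Write $\omega_s=(e_s,g_s)$, and put

$$\lambda=\frac{1_{\mathcal B}}{\Pr(\mathcal B)},\qquad R_s=\lambda\rho_s^{\otimes k}.$$

Thus $\sigma_s=\mathbb ER_s$, where expectations refer to the original independent collisions.

Let $X_s=\mathbb E[V_s\cdot R_{s-1}\,|\,\omega_s]$. Its mean is $V_s\cdot\sigma_{s-1}$, and the mean of $g_s\cdot X_s$ is $\sigma_s$. Define

$$I_s=\mathbb E\,D(X_s\|V_s\cdot\sigma_{s-1}),\qquad J_s=\mathbb E\,D(g_s\cdot X_s\|\sigma_s).$$

Both are nonnegative. Unitary invariance of $\operatorname{Tr}X\log X$ gives

$$J_s-I_s=S(\sigma_s)-S(\sigma_{s-1}).\tag{B1}$$

Consider the martingale $Y_s=\mathbb E[R_0\,|\,\omega_1,\dots,\omega_s]$ and the unitary $U_s=V_sg_{s-1}V_{s-1}\cdots g_1V_1$. By independence, $X_s$ and $V_s\cdot\sigma_{s-1}$ are the averages over $\omega_1,\dots,\omega_{s-1}$ of $U_s\cdot Y_s$ and $U_s\cdot Y_{s-1}$, respectively. Joint convexity gives

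$$I_s\le\mathbb E\,D(Y_s\|Y_{s-1})=\mathbb E\operatorname{Tr}Y_s\log Y_s-\mathbb E\operatorname{Tr}Y_{s-1}\log Y_{s-1}.$$

The sum telescopes, with $Y_0=\sigma_0$ and $Y_{T'}=R_0$. Since $\mathbb E\lambda\log\lambda\le\gamma$,

$$\sum_{s\le T'}I_s\le\gamma+\chi,\qquad\chi=S(\sigma_0)-\mathbb E\big[\lambda S(\rho_0^{\otimes k})\big]\le kN\log d.\tag{B2}$$

If $\rho_0$ is fixed then $\chi=0$, and (B1) and (B2) prove (18).

Next apply (A1) to $I_s$ and $J_s$. The trace terms cancel in expectation. The triangle inequality then gives

$$\mathbb E\,\big\|g_s^{-1}\cdot\sqrt{\sigma_s}-V_s\cdot\sqrt{\sigma_{s-1}}\big\|_2^2\le2(I_s+J_s).$$

Given $e_s=e$, the second operator is deterministic. The first has variance $\delta(G_e)^2$, computed for $\sigma_s$, because Haar averaging is the orthogonal projection onto the invariant operators. The left side is therefore at least $\mathcal E(\sigma_s)/N$. Summing and using (B1) and (B2),

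$$\frac1N\sum_{s\le T}\mathcal E(\sigma_s)\le4(\gamma+\chi)+2kN\log d.$$

This proves (17). ∎

**Proof 3 [of property (ii)].** Choose three consecutive sites adjacent to $b$, and call their spins $z_1,z_2,z_3$. Let $E_{ij}$ be the gate $z_j\mapsto z_j\oplus z_i$. For $K\subset b$, let $\Gamma_K^{ij}$ be the group of controlled gates $E_{ij}^f$, where $f$ ranges over Boolean functions of the configuration of $K$. Put

$$\Delta(K)=\max_{i\ne j}\delta(\Gamma_K^{ij}).$$

*One site.* Let $K$ be a single site. We use the identity [23]

$$(-1)^{fz_iz_j}=\mathrm i^{fz_j}\;\mathrm i^{z_iz_j}\;\mathrm i^{-(f\oplus z_i)z_j}.$$

The last factor is $\mathrm i^{-z_iz_j}$ conjugated by the gate $z_i\mapsto z_i\oplus f$. Conjugating the left side by a Hadamard gate on $z_j$ gives $E_{ij}^f$.

Thus $E_{ij}^f$ is a product of seven gates. Each preserves all labels and involves one of the three spins and at most one other site. Swaps of neighboring spins belong to $G$, so each of the seven is a product of $O(n)$ collisions near $b$. By (16), $\Delta(K)=O(n\delta_b)$.

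*Doubling.* Let $K=K_1\sqcup K_2$, and let $i,j,l$ be distinct. The group $\Gamma_K^{il}$ commutes with $\Gamma_{K_1}^{ij}$ and with $\Gamma_{K_2}^{jl}$. It is generated by the group commutators

$$[E_{ij}^{f_1},E_{jl}^{f_2}]=E_{il}^{f_1f_2},$$

because the products $f_1f_2$ span all Boolean functions on $K$ over $\mathbb F_2$.

Decompose the Hilbert–Schmidt space of the $k$ copies according to the characters of the abelian group $\Gamma_K^{il}$. Each component is invariant under the other two groups. A nontrivial character equals $-1$ on some $E_{il}^{f_1f_2}$. On that component, $E_{ij}^{f_1}$ and $E_{jl}^{f_2}$ act as anticommuting self-adjoint unitaries $Q_1$ and $Q_2$. In particular $\|Q_1+Q_2\|=\sqrt2$.

Let $P_1$ and $P_2$ project onto the invariant vectors of $\Gamma_{K_1}^{ij}$ and $\Gamma_{K_2}^{jl}$. On the same component,

$$(1-P_1)+(1-P_2)\ge\frac{1-Q_1}2+\frac{1-Q_2}2\ge1-\frac1{\sqrt2}>\frac14.$$

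Evaluate this on $\sqrt\sigma$ and sum over the nontrivial characters. The result is

$$\Delta(K)^2\le4\Delta(K_1)^2+4\Delta(K_2)^2.$$

After $\lceil\log_2n\rceil$ doublings, $\Delta(b)^2=O(n^3\cdot n^2\delta_b^2)$.

*Signs.* With Pauli operators $X_i,Z_i$ on the three spins,

$$[E_{12}^f,X_1]=X_2^f,\qquad[X_2^f,Z_2]=(-1)^f.$$

Eq. (19) now follows from (16). ∎

**Proof 4 [of property (iii)].** Constants in this proof depend only on $d$ and $\ell$. Group consecutive cells into intervals $b$ of between $w$ and $3w$ sites. There are at most $N/w$ of them, and each has at most $N-6$ sites. Also $\sum_b\delta_b^2\le3\mathcal E(\sigma)$.

*Step 1: the Fourier transform.* Join two configurations $x,x'$ of a cell $c$ by an edge if they agree outside one bond $e$ and their label pairs on $e$ lie in the same class. The components of this graph are the sectors.

For such an edge, let $h\in G_e$ act as $e^{\mathrm i\phi X}$ or $e^{\mathrm i\phi Y}$ on the span of the two bond configurations, and as the identity elsewhere. Let $Z_x\in\mathcal D_c$ reverse the sign of $x$ alone. Then $hZ_xh^{-1}Z_x$ acts as $h^2$ on $\operatorname{span}\{x,x'\}$ and fixes all other configurations of the cell. Three such rotations give any element of $SU(2)$ on this plane.

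On a sector of dimension $n$, any special unitary is a product of at most $n^2$ of these two-level elements. To see this, choose a spanning tree and a leaf. Eliminate the entries of that leaf's column along the tree, remove the leaf, and repeat.

Since a cell has at most $d^{2\ell}$ configurations, (19) gives $|F_c|=O(\delta_c)$. Hence $F_b=\bigotimes_{c\subset b}F_c$ satisfies $|F_b|=O(w\delta_b)$. As $F\mathcal D_bF^\dagger=F_b\mathcal D_bF_b^\dagger$, we obtain

$$\delta(\mathcal D_b)^2+\delta(F\mathcal D_bF^\dagger)^2=O(w^5\delta_b^2).\tag{B3}$$

*Step 2: from distance to entropy.* Let $\mathcal P_b$ be the average over $\mathcal D_b$. Given configurations $x^1,\dots,x^k$ of $b$ in the $k$ copies, let $O_b$ be the set of those occurring an odd number of times. Then $\mathcal P_b$ is the pinching by the value of $O_b$. It has at most $d^{3wk}$ projectors. Put $c_b(\sigma)=D(\sigma\|\mathcal P_b\sigma)$.

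Write $\sqrt\sigma=\xi+\zeta$ with $\xi=\mathcal P_b\sqrt\sigma$. Then $\operatorname{Tr}\xi\zeta=0$ and $\operatorname{Tr}\zeta^2=\delta(\mathcal D_b)^2$. As in the superposition argument of [24], consider the second state $(\xi-\zeta)^2$. Its equal mixture with $\sigma$ is $\xi^2+\zeta^2$, and $\xi^2$ is fixed by $\mathcal P_b$. Eq. (A3), followed by convexity, gives

$$c_b(\sigma)\le2c_b(\xi^2+\zeta^2)+2\log2\le6wk\log d\;\delta(\mathcal D_b)^2+2\log2.\tag{B4}$$

The $\mathcal P_b$ commute. Put $\mathcal P=\prod_b\mathcal P_b$ and apply the factors one at a time. By data processing, the entropy added by $\mathcal P_b$ is at most $c_b(\sigma)$. Therefore

$$D(\sigma\|\mathcal P\sigma)\le\sum_bc_b(\sigma).\tag{B5}$$

*Step 3: from signs to complete dephasing.* Fix a state $\rho$, and let $\mathbf x$ be the result of measuring the configurations of $\rho^{\otimes k}$. The operator $\mathcal P\rho^{\otimes k}$ is block diagonal in $O=(O_b)_b$, so its entropy is at least $H(O)$. Hence

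$$D(\mathcal P\rho^{\otimes k}\|\mathcal Z\rho^{\otimes k})\le H(\mathbf x|O)\le\sum_b\sum_{\mu=1}^kH(x_b^\mu|O_b).$$

For fixed $b$, the $x_b^\mu$ are independent with a common law $p$. Bound the conditional entropy by the cross entropy with the subprobability distribution

$$x\mapsto\frac{1_{O_b}(x)}{2k}+\frac{p(x)}2.$$

If $x_b^\mu=x$ is not in $O_b$, then $x$ occurs in another copy. Given $x$, this has probability at most $\min(1,kp(x))$. For $k\ge3$ it follows that

$$H(x_b^\mu|O_b)\le\log(2k)+\max_{0<y\le1}\min(1,ky)\log\frac1y=\log(2k^2).$$

Averaging over $\rho$ and using joint convexity,

$$D(\mathcal P\sigma\|\mathcal Z\sigma)\le\frac{kN}w\log(2k^2).\tag{B6}$$

*Step 4: conclusion.* The quantity $D(\sigma\|\mathcal Z\sigma)$ is the sum of the left sides of (B5) and (B6). By (B3) and (B4),

$$D(\sigma\|\mathcal Z\sigma)\le O(kw^6)\,\mathcal E(\sigma)+\frac{4kN\log k}w.$$

Steps 2 and 3 apply unchanged in the basis rotated by $F$. Adding the two bounds gives (20). ∎

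**Proof 5 [of property (iv)].** We derive the uncertainty relation by data processing, as in [25]. A joint sector of all cells in all copies is spanned by vectors of either basis. If its dimension is $n$, the squared overlaps between these two bases all equal $1/n$. Hence $\mathcal Z'\mathcal Z\sigma$ is a multiple of the identity on that sector, with eigenvalue at most $1/n$. The mean of $\log n$ is $k\,\mathbb ES_B(\rho)$, so

$$D(\sigma\|\mathcal Z\sigma)\ge D(\mathcal Z'\sigma\|\mathcal Z'\mathcal Z\sigma)\ge k\,\mathbb ES_B(\rho)-S(\mathcal Z'\sigma).$$

Since $S(\mathcal Z'\sigma)=S(\sigma)+D(\sigma\|\mathcal Z'\sigma)$, this is the first inequality of (21).

Let $\alpha$ index an estimator that attains $S_\Omega(\rho)$, and put $\sigma_\alpha=\mathbb E[\rho^{\otimes k}|\alpha]$. Subadditivity and the definition of an estimator give

$$S(\sigma_\alpha)\le kS\big(\mathbb E[\rho|\alpha]\big)\le k\,\mathbb E[S_\Omega(\rho)|\alpha].\tag{B7}$$

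Together with (A2), this proves the second inequality of (21).

For (22), let $\alpha$ also record whether $S_B(\rho)>S_\Omega(\rho)$. Eq. (B7) still holds. Apply the uncertainty relation to $\sigma_\alpha$ and use $\mathcal C\ge0$ to obtain

$$k\,\mathbb E\big[[S_B-S_\Omega]_+\,\big|\,\alpha\big]\le\mathcal C(\sigma_\alpha).$$

Average over $\alpha$, and apply (A3) to both terms of $\mathcal C$. Since $H(\alpha)\le\log(2|\Omega|)$, this gives (22). ∎

**Proof 6 [of Theorem 1].** By (8), replacing pairs by estimators costs at most $\epsilon N+\log2$. This is at most $2\epsilon N$ when $C$ is large. It therefore suffices to treat estimators and to prove the bound $\epsilon N$. Choose

$$k=\lceil12r/\epsilon\rceil,\qquad w=\max\big(6,\,2\ell,\,\lceil24\epsilon^{-1}\log k\rceil\big).$$

Then $k=O(r)$ and $w=O(\log r)$, so (9) ensures $w\le N/4$. In the setting of property (i), with $\gamma=rN$, Eqs. (17) and (20) give

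$$\frac{\overline{\mathcal C(\sigma_s)}}{kN}\le C_1w^6\,\frac{4r+6k\log d}t+\frac\epsilon3\le\frac{2\epsilon}3,\tag{B8}$$

provided $C$ in (9) is large enough.

Let $\mathcal B$ be the event that some initial state has $\overline{[S_B-S_\Omega]_+}>\epsilon N$. This expression is continuous in the state. On $\mathcal B$ we may therefore choose $\rho_0$ measurably, as the first violating member of a fixed countable dense set.

Suppose $\Pr(\mathcal B)\ge e^{-rN}$. Then (22) and (B8) imply

$$\mathbb E\Big[\overline{[S_B-S_\Omega]_+}\,\Big|\,\mathcal B\Big]\le\frac{2\epsilon N}3+\frac{4rN}k\le\epsilon N.$$

This contradicts the definition of $\mathcal B$. ∎

**Proof 7 [of Theorem 2].** Use the reduction and the parameters of Proof 6. Let $\mathcal B$ be the event

$$S_\Omega(\rho_{T'})<\overline{S_B(\rho_s)}-\epsilon N,$$

and suppose $\Pr(\mathcal B)\ge e^{-rN}$. For every $s\le T$, Eqs. (18) and (21) give

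$$k\,\mathbb E[S_\Omega(\rho_{T'})|\mathcal B]\ge S(\sigma_{T'})-rN\ge k\,\mathbb E[S_B(\rho_s)|\mathcal B]-\mathcal C(\sigma_s)-2rN.$$

Average over $s$, divide by $k$, and use (B8). The conditional mean of $\overline{S_B(\rho_s)}-S_\Omega(\rho_{T'})$ is then at most $\epsilon N$, which is a contradiction. ∎

**Proof 8 [of Eq. (14)].** The group $G$ has a net of operator-norm precision $1/(NT)$ with at most $T^{C_d}$ elements. List all vectors $\phi$ obtained from the initial vector by at most $T$ steps with gates in this net. The logarithm of their number is $O_d(T\log T)$.

For each $\phi$, include the measurement $\{|\phi\rangle\langle\phi|,\,1-|\phi\rangle\langle\phi|\}$ with the uniform prior. The true vector is always within distance $1/N$ of some listed $\phi$. The second outcome of that measurement has probability at most $N^{-2}$. Its OE is therefore at most $\log2+N^{-2}\log d^N$. ∎

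**Proof 9 [of Corollary 3].** A cell $c$ with energy $n$ has sector dimension $2^{|c|}\binom{|c|}n$. The logarithm of this number differs from $|c|\,\eta(n/|c|)$ by at most $\log(|c|+1)$. Suppose $n$ is random, with mean $|c|u$ and variance at most $|c|/4$. Uniform continuity of $\eta$ then gives

$$\mathbb E\Big|\frac1{|c|}\log\Big(2^{|c|}\tbinom{|c|}n\Big)-\eta(u)\Big|\le\epsilon_\ell,\tag{B9}$$

where $\epsilon_\ell\to0$ as $\ell\to\infty$, uniformly in $u$. Fix $\ell$ with $\epsilon_\ell\le\epsilon/2$.

The canonical prior is valid, and $S(\tau)=N\eta(E/N)$. Pair each measurement with $\tau$ to form $\Omega$. Then

$$\max_MD_M(\rho\|\tau)\le S(\tau)-S_B(\rho)+[S_B(\rho)-S_\Omega(\rho)]_+.$$

Theorem 1 controls the last term. Let $\mathcal B$ be the event that some initial state of energy $E$ has $\overline{S_B}<S(\tau)-\epsilon N$. It remains to show that $\Pr(\mathcal B)<e^{-N}$.

Suppose otherwise, and select such a state as in Proof 6. Property (i), with $k=1$ and $\gamma=N$, gives $\overline{\mathcal E(\sigma_s)}\le13N/t$.

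Swaps of neighboring sites belong to $G$, and any transposition uses each bond at most twice. Every transposition $g$ therefore has $|g|\le4\sqrt{N\mathcal E(\sigma_s)}$. Any $|c|$ sites can be moved into $c$ by at most $2\ell$ transpositions. Moreover, $\|g\cdot\sigma_s-\sigma_s\|_1\le2|g|$ for every unitary $g$.

It follows that the law of the cell energy in $\sigma_s$ is within total variation distance $8\ell\sqrt{N\mathcal E(\sigma_s)}$ of the law for $|c|$ uniformly chosen sites. The latter is hypergeometric and satisfies (B9) with $u=E/N$. Thus

$$\frac1N\,\mathbb E\big[\overline{S_B}\,\big|\,\mathcal B\big]\ge\eta(E/N)-\frac\epsilon2-8\ell\log4\,\sqrt{13N^2/t}.$$

For large $C$ this contradicts the definition of $\mathcal B$. ∎

**Proof 10 [of Corollary 4].** Write $\Sigma(\theta)$ for the integral in (24). After Haar averaging, a collision exchanges two labels with probability $1/2$. The averaged label distribution is therefore that of the symmetric exclusion process with exchange rate one.

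Its mean solves the discrete heat equation. Expanding in the eigenvectors $\cos(\pi n(j-\tfrac12)/N)$ shows that the mean at time $\theta N^2$ converges to $u(\theta,\cdot)$. The convergence is uniform in space and locally uniform in $\theta>0$.

For symmetric exclusion started from a definite configuration, occupations of distinct sites have nonpositive covariance [26]. Each cell energy thus has variance at most $|c|/4$. By (B9), for any cell size $\ell=o(N)$,

$$\mathbb E\Big|\frac1NS_B\big(\rho(\theta N^2)\big)-\Sigma(\theta)\Big|\le\epsilon_\ell+o(1),\tag{B10}$$

locally uniformly in $\theta>0$. Taking $\ell=\ell_N$ and using (6) proves the upper bound in (24).

For the lower bound, fix $\ell$, $\epsilon$ and $0<h<\theta$. Condition on the times of all collisions, without revealing their bonds. Condition also on the entire history before $(\theta-h)N^2$.

With probability tending to one, the interval from $(\theta-h)N^2$ to $\theta N^2$ contains $T=(2h+o(1))N^3$ collisions. Then (9) holds for large $N$ with $r=N^2/\log^7N$. By Theorem 2, with probability tending to one,

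$$S_{\Omega_N}\big(\rho(\theta N^2)\big)\ge\overline{S_B}-3\epsilon N,$$

where the average runs over these $T$ collisions.

The expected sum of a bounded function of the state just before each Poisson event equals the total rate times the time integral of its expectation. Using the states just after the events changes only the end terms. Hence (B10) gives

$$\mathbb E\big|\overline{S_B}/N-\Sigma(\theta)\big|\le\epsilon_\ell+\sup_{\theta-h\le\theta'\le\theta}|\Sigma(\theta')-\Sigma(\theta)|+o(1).$$

Apply Markov's inequality and let $N\to\infty$. Then let $\ell\to\infty$ and $h,\epsilon\to0$. This proves the lower bound. ∎
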